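# Perfect Secrecy for Shannon Ciphers under Memoryless Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Oohama and Santoso, an adversary observes a memoryless key through a memoryless side channel and keeps a description of the observation at rate $R_{\mathcal A}>0$. We ask what is possible when the leakage must be *exactly zero*, while a vanishing decryption error, averaged over plaintext and key, is allowed. Let the key have $q$ letters and the side channel $r$ outputs. We construct deterministic ciphers that leak nothing for any key distribution, any such channel, and any encoder of the adversary. They are reliable for plaintext entropies below an explicit threshold, which is at least $H(K)-\log r$ and is positive whenever the key takes more than $r$ values. For almost every side channel we prove a strong converse within $0.0861$ bit of this threshold, even for ciphers designed for that channel. The bounds meet in several cases. For a uniform key with $r$ dividing $q$ they equal $\log(q/r)$, and we also find the optimal error exponent of universal ciphers. If $r\ge q$ and the encoder comes from a prescribed subexponential family containing the block encoders, the limit is $[H(K)-R_{\mathcal A}]^+$ for every key distribution and almost every channel.

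## I. Introduction

We consider source encryption under side-channel attacks. Santoso and Oohama [1] studied this problem for the one-time pad, and Oohama and Santoso [2] formulated it for general ciphers. In [3] they sought *perfectly universal* ciphers, which depend on neither the plaintext distribution, the key distribution, nor the side channel. The definition of admissible rates in [3] allows the leakage level $\varepsilon=0$, which is Shannon's perfect secrecy [4], but the theorems concern $\varepsilon>0$. We ask whether a perfectly universal cipher can also be perfectly secret, and at what rate.

This requires exact equalities for a continuum of unknown distributions. An example shows why they can hold. Suppose the side channel has $r$ outputs. Take $r+1$ key symbols and, if they are distinct, record the parity of the permutation that sorts them. For given symbols $k_0<\dots<k_r$ and observations $z_0,\dots,z_r$, the probabilities of the even and the odd orderings differ by
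$$\det\big[p_{KZ}(k_i,z_j)\big]_{i,j=0}^{r}.$$
Two observations coincide, so this determinant is zero. The parity is thus exactly uniform given the observation, whatever $p_{KZ}$ is. For $r=1$ this is von Neumann's procedure [5].

The example yields at most one bit per $r+1$ symbols. We show that the rate can be raised to within $0.0861$ bit of $\min_W H(K|Z)$, the key equivocation under the worst side channel with $r$ outputs. In several cases, including a uniform key with $r$ dividing $q$, it reaches this value. We also show that for deterministic ciphers and almost every side channel, perfect secrecy *forces* universality over channels. Knowing the channel then does not help, and $\min_W H(K|Z)$ cannot be exceeded against an adversary who may use any encoder of a given positive rate.

## II. Problem Formulation

### A. Preliminaries

*Source and Key:* Let $\mathcal X$ and $\mathcal Z$ be finite sets with $q=|\mathcal X|\ge2$ and $r=|\mathcal Z|$. The plaintext $X^n\sim p_X^n$ and the key $K^n\sim p_K^n$ take values in $\mathcal X^n$.

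*Notation:* Logarithms are natural, and $[a]^+=\max\{a,0\}$. The set of distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$. We write $\lambda\succeq P$ if $\lambda$ majorizes $P$, that is, if for each $j$ the $j$ largest entries of $\lambda$ sum to at least those of $P$. "Almost every" refers to Lebesgue measure on the channels $\mathcal X\to\mathcal Z$.

### B. Basic System Description

*Encryption and Decryption:* A cipher is a pair of deterministic maps
$$\Phi^{(n)}:\mathcal X^n\times\mathcal X^n\to\mathcal X^m,\qquad \Psi^{(n)}:\mathcal X^n\times\mathcal X^m\to\mathcal X^n.$$
The ciphertext $C^m=\Phi^{(n)}(K^n,X^n)$ is public. The error probability is
$$p_{\rm e}=\Pr\{\Psi^{(n)}(K^n,C^m)\ne X^n\}.$$
In [3] the set of correctly decrypted plaintexts must be the same for all keys. We drop this condition, and Remark 1 shows that this is necessary.

*Side-Channel Attacks:* The adversary observes the output $Z^n$ of a memoryless channel $W:\mathcal X\to\mathcal Z$ with input $K^n$. We write $p_{KZ}=(p_K,W)$ and assume that $X^n$ is independent of $(K^n,Z^n)$. The adversary keeps $\varphi(Z^n)$, where
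$$\varphi:\mathcal Z^n\to\{1,\dots,\lfloor e^{nR_{\mathcal A}}\rfloor\},\qquad R_{\mathcal A}>0.$$
The encoder $\varphi$ is chosen from a nonempty set $\mathcal F_n$ after the cipher is fixed. We treat two kinds of class $\mathcal F=\{\mathcal F_n\}$.

1. In the *full class*, which is that of [3], $\mathcal F_n$ contains all such encoders. We set $\rho=\infty$.
2. In a *succinct class*, $\log|\mathcal F_n|=o(n)$, and each block encoder belongs to $\mathcal F_n$ for all large $n$. We set $\rho=R_{\mathcal A}$.

A block encoder applies a fixed map $h:\mathcal Z^\ell\to\{1,\dots,\lfloor e^{\ell R_{\mathcal A}}\rfloor\}$ to each of the first $\lfloor n/\ell\rfloor$ blocks of $Z^n$. One succinct class consists of a constant encoder and all encoders computed by programs of at most $\sqrt n$ bits, with no limit on time or memory.

### C. Security Criterion and Problem Set Up

We use the criterion of [2], [3]:
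$$\Delta^{(n)}(\varphi,\Phi^{(n)}|p_{KZ}^n)=\max_{p_{\overline X^n}} I\big(\Phi^{(n)}(K^n,\overline X^n);\overline X^n\,\big|\,\varphi(Z^n)\big),$$
where $\overline X^n$ is independent of $(K^n,Z^n)$. Taking $\overline X^n$ uniform shows that $\Delta^{(n)}=0$ if and only if, for all $c$ and $a$,
$$\Pr\{\Phi^{(n)}(K^n,x^n)=c,\ \varphi(Z^n)=a\}\ \text{ does not depend on }x^n.\tag{1}$$

**Definition 1.** A cipher is *perfectly secret* for $(\mathcal F,p_{KZ})$ if (1) holds for all $\varphi\in\mathcal F_n$.

**Definition 2 (Perfect Secrecy Capacity).** $C_0(\mathcal F|p_{KZ})$ is the supremum of $H(X)$ over those $p_X$ for which some sequence of ciphers is perfectly secret for all large $n$ and has $p_{\rm e}\to0$. These ciphers may depend on $p_X$ and $p_{KZ}$, and $m$ is unrestricted.

## III. Previous Results

### A. Positive Leakage

Let $\mathcal R_{\rm AKW}(p_{KZ})$ be the one-helper region of Ahlswede and Körner [6] and Wyner [7]. It consists of the pairs $(R_{\mathcal A},R)$ with $R_{\mathcal A}\ge I(Z;U)$ and $R\ge H(K|U)$ for some Markov chain $U\leftrightarrow Z\leftrightarrow K$. For positive leakage levels, the reliable and secure rate region is stated in [2] to be
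$$\{R\ge H(X)\}\cap{\rm cl}[\mathcal R^{\rm c}_{\rm AKW}(p_{KZ})].$$
Exponential leakage bounds for universal ciphers are stated in [3]. They come from a random choice of an affine hash for a given encoder $\varphi$, and do not give zero leakage. We use neither result.

### B. Zero Leakage in Related Models

Without side information, Elias [8] and Peres [9] extract exactly uniform bits from an unknown memoryless source at the entropy rate. This corresponds to $r=1$.

With side information, exact secrecy is known for uniform keys when the adversary sees a subset of coordinates [10] or a linear image of bounded rank [11]. The codes of Silva and Kschischang [11] are the linear analogue of our result for uniform keys. Our side channels may be nonlinear and noisy, and the key distribution is unknown.

For a known $p_{KZ}$, Calmon, Makhdoumi and Médard [12] showed that some randomized function of $K$ is informative about $K$ and independent of $Z$ exactly when ${\rm rank}\,p_{KZ}<|{\rm supp}\,p_K|$. The linear program of Rassouli and Gündüz [13] gives such a function carrying at least $H(K)-\log{\rm rank}\,p_{KZ}$ nats. These functions use local randomness and are tailored to $p_{KZ}$. Ours are deterministic and need only a bound on the rank.

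## IV. Main Results

For $K\sim P$, define
$$\underline H_r(P)=\max_{g:\mathcal X\to\mathcal Z}H(g(K)),\qquad \overline H_r(P)=\max\{H(\lambda):\lambda\in\mathcal P(\mathcal Z),\ \lambda\succeq P\}.$$
Mutual information is convex in the channel, so $H(K)-\underline H_r(p_K)=\min_WH(K|Z)$.

**Property 1.** Let $P_1\ge\dots\ge P_q$ be the entries of $P$.

a) $\underline H_r(P)\le\overline H_r(P)\le\min\{H(P),\log r\}$. Moreover, $\overline H_r(P)<H(P)$ if and only if $|{\rm supp}\,P|>r$.

b) $\overline H_r(P)-\underline H_r(P)\le\log2-1-\log\log2$, which is less than $0.0861$ bit.

c) $\overline H_r(P)=\underline H_r(P)$ if $r\ge q$, or if some $g(K)$ is uniform on $\mathcal Z$, or if $2\le r<q$ and $P_{r-1}\ge P_r+\dots+P_q$.

Part a) holds because the law of $g(K)$ majorizes $P$ and entropy is strictly Schur concave. Part b) is due to Cicalese, Gargano and Vaccaro [14, Theorem 1 and Lemma 4] for $2\le r<q$, and is trivial otherwise. The first two cases of c) follow from a). In the third, every admissible $\lambda$ majorizes $(P_1,\dots,P_{r-1},P_r+\dots+P_q)$, which is the law of some $g(K)$.

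Define the exponents
$$E(R|p_X)=\min_{Q:\,H(Q)\ge R}D(Q\|p_X),$$
$$\Gamma(\rho|p_X,p_K)=\min_{Q,P}\Big\{D(Q\|p_X)+D(P\|p_K)+\big[H(P)-\min\{\rho,\overline H_r(P)\}-H(Q)\big]^+\Big\},$$
where $Q,P\in\mathcal P(\mathcal X)$ and $\min\emptyset=\infty$. Majorization is a closed relation, so $\overline H_r$ is upper semicontinuous and the last minimum is attained. Hence
$$\Gamma(\rho|p_X,p_K)>0\iff H(X)<H(K)-\min\{\rho,\overline H_r(p_K)\}.\tag{2}$$

**Theorem 1 (Direct Part).** *Let $R>0$ and let $\mathcal F$ be full or succinct. There are ciphers with $m=\lfloor nR/\log q\rfloor$ and numbers $\gamma_n\to0$, both depending only on $(\mathcal X,\mathcal Z,R,\mathcal F)$, such that for all $n$ and all $(p_X,p_{KZ})$,*
$$\Delta^{(n)}(\varphi,\Phi^{(n)}|p_{KZ}^n)=0\quad\text{for all }\varphi\in\mathcal F_n,\tag{3}$$
$$p_{\rm e}\le e^{n\gamma_n}\big(e^{-nE(R-\gamma_n|p_X)}+e^{-n\Gamma(\rho|p_X,p_K)}\big).\tag{4}$$
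*For the full class, $\gamma_n=O(n^{-1}\log n)$.*

**Theorem 2 (Strong Converse).** *For each $p_K$ there is a null set $\mathcal W_0$ of channels such that the following hold for $W\notin\mathcal W_0$.*

*a) If a cipher and an encoder satisfy (1) under $(p_K,W)$, they satisfy it under $(p_K,W')$ for every $W':\mathcal X\to\mathcal Z$.*

*b) Let $\mathcal F$ be full or succinct, and let $H(X)>H(K)-\min\{\rho,\underline H_r(p_K)\}$. Every sequence of ciphers that is perfectly secret for $(\mathcal F,p_{KZ})$ for all large $n$ has $p_{\rm e}\to1$.*

These theorems, with (2) and Property 1, give the following.

**Corollary 1.** *Let $\mathcal F$ be full or succinct. For every $p_K$ and almost every $W$,*
$$H(K)-\min\{\rho,\overline H_r(p_K)\}\le C_0(\mathcal F|p_{KZ})\le H(K)-\min\{\rho,\underline H_r(p_K)\}.$$
*The bounds differ by less than $0.0861$ bit. They coincide in the following cases.*

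*a) For the full class and $p_K$ as in Property 1 c), $C_0=H(K)-\underline H_r(p_K)$. In particular, $C_0=\log(q/r)$ if $p_K$ is uniform and $r$ divides $q$.*

*b) For a succinct class, $C_0=[H(K)-R_{\mathcal A}]^+$ if $r\ge q$ or $R_{\mathcal A}\le\underline H_r(p_K)$.*

We note three consequences.

1. The secrecy in (3) needs no assumption on the quality of the key. A key with too little entropy causes decryption errors but no leakage.
2. With uniform key bytes and a 4-bit side-channel output, one cipher carries any entropy below 4 bits per byte. Against the full class and almost every channel, no cipher does better, however noisy the channel and however small $R_{\mathcal A}>0$.
3. Against a succinct class with $r\ge q$, almost every channel gives the line $R_{\mathcal A}+R=H(K)$, which bounds $\mathcal R_{\rm AKW}$ for the *noiseless* channel.

The null set cannot be omitted, since a channel with identical rows reveals nothing. Positivity can nevertheless be decided for every channel.

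**Corollary 2.** *Let $\mathcal F$ be the full class, let $p_{KZ}$ be arbitrary, and let $\nu$ be its rank as a matrix. Then $C_0\ge H(K)-\overline H_\nu(p_K)$, with ciphers that depend on $p_{KZ}$ only through $\nu$. Moreover, $C_0>0$ if and only if $\nu<|{\rm supp}\,p_K|$.*

For uniform keys with $r$ dividing $q$, the bound (4) has the best exponent among universal ciphers.

**Theorem 3.** *Let $\mathcal F$ be the full class, let $r<q$ divide $q$, let $p_K$ be uniform, and let $H(X)>0$. Set*
$$E^*=\min_Q\big\{D(Q\|p_X)+[\log(q/r)-H(Q)]^+\big\}.$$
*Every sequence of ciphers that is perfectly secret for all distributions on $\mathcal X\times\mathcal Z$ has $\limsup_n(-1/n)\log p_{\rm e}\le E^*$. For $R\ge\log(q/r)$, the ciphers of Theorem 1 attain $E^*$.*

Corollary 2 and Theorem 3 are proved in Appendices C and D.

**Remark 1.** Take the full class, $r\ge2$, $W\notin\mathcal W_0$ and $e^{nR_{\mathcal A}}\ge2$. Choose $k$ with $p_K(k)>0$, and let $W'$ output a letter $z$ exactly when its input is $k$. Apply Theorem 2 a) to the encoder that tests whether $Z^n=z\cdots z$. It shows that a perfectly secret cipher maps all plaintexts to one ciphertext under the key $k\cdots k$. A decoding set common to all keys would therefore have at most one element.

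**Remark 2.** We do not close the gap in Corollary 1 in general. For a uniform ternary key, $r=2$ and the full class, the bounds are $\log_2(3/2)\approx0.585$ and $2/3$ bit. We also make no claim that the ciphers are computationally efficient.

## V. Proofs of Theorems 1 and 2

We express perfect secrecy as linear equations on each type class of keys, bound the rank of these equations, and solve them exactly with the sunflower lemma.

### A. Types of Sequences and Their Properties

Let $\mathcal P_n(\mathcal Y)$ be the set of types of length $n$ on a finite set $\mathcal Y$, and let $T_P^n$ be the class of type $P$. We use these standard facts [15].

**Lemma 1.** *For $P\in\mathcal P_n(\mathcal Y)$ and $p\in\mathcal P(\mathcal Y)$:*

*a) $|\mathcal P_n(\mathcal Y)|\le(n+1)^{|\mathcal Y|}$.*

*b) $(n+1)^{-|\mathcal Y|}e^{nH(P)}\le|T_P^n|\le e^{nH(P)}$.*

*c) $(n+1)^{-|\mathcal Y|}e^{-nD(P\|p)}\le p^n(T^n_P)\le e^{-nD(P\|p)}$.*

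*d) For $J\in\mathcal P_n(\mathcal X\times\mathcal Z)$ and any $z^n$, at most $e^{nH_J(K|Z)}$ sequences $k^n$ satisfy $(k^n,z^n)\in T_J^n$.*

Fix $P\in\mathcal P_n(\mathcal X)$. For $B\subseteq\mathcal Z^n$ and $J\in\mathcal P_n(\mathcal X\times\mathcal Z)$, define
$$u_{B,J}(k^n)=\big|\{z^n\in B:(k^n,z^n)\in T^n_J\}\big|,\qquad k^n\in T_P^n.$$
For $S\subseteq T_P^n$, write $u(S)=\sum_{k^n\in S}u(k^n)$. Then
$$\Pr\{K^n\in S,\ Z^n\in B\}=\sum_J u_{B,J}(S)\prod_{k,z}p_{KZ}(k,z)^{nJ(k,z)}.\tag{5}$$
Let $\mathcal V_P$ be the real span of the functions $u_{B,J}$ with $B=\varphi^{-1}(a)$ for some $\varphi\in\mathcal F_n$ and some $a$. Put $d_P=\dim\mathcal V_P\ge1$. This space does not depend on $p_{KZ}$.

### B. Two Key Propositions

**Proposition 1.** $d_P\le(n+1)^{qr}\min\big\{|\mathcal F_n|e^{nR_{\mathcal A}},\ e^{n\overline H_r(P)}\big\}$.

**Proposition 2.** *There is a constant $c_0=c_0(q,r)\ge1$ with the following property. For every integer $\overline N\ge1$, the class $T_P^n$ can be partitioned into groups, and each group $G$ into $N_G\le\overline N$ nonempty parts $S_{G,0},\dots,S_{G,N_G-1}$, so that:*

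*a) for each $G$ and each $u\in\mathcal V_P$, the value $u(S_{G,s})$ does not depend on $s$;*

*b) for each integer $1\le i\le\overline N$, the groups with $N_G<i$ together contain at most $c_0n^2d_P\,i$ keys.*

Proposition 1 adapts the classical straightening argument that links antisymmetrization to increasing subsequences; see Baik and Rains [16]. Proposition 2 uses sunflowers to obtain disjoint sets with equal sums, an idea of Erdős and Sárközy [17]. To reach our rates, part b) must be nearly linear in $d_P$. This is supplied by the improved sunflower bounds of [18]–[20]. The proofs are in Appendices A and B.

### C. Proof of Theorem 1

*Construction:* Put $\overline N=q^m$ and identify $\mathcal X^m$ with $\{0,\dots,\overline N-1\}$. Apply Proposition 2 to every type class. For $k^n\in S_{G,s}$, set $N(k^n)=N_G$ and $s(k^n)=s$.

List $\mathcal X^n$ in order of nondecreasing empirical entropy, and let $\iota(x^n)\ge1$ be the position of $x^n$. By Lemma 1 a) and b),
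$$\iota(x^n)\le(n+1)^qe^{nH(Q)}\quad\text{for }x^n\in T_Q^n.\tag{6}$$
Define
$$\Phi^{(n)}(k^n,x^n)=\big(\iota(x^n)+s(k^n)\big)\bmod N(k^n).$$
Given $c$, the receiver finds the unique $i\in\{1,\dots,N(k^n)\}$ congruent to $c-s(k^n)$ and outputs the $i$th plaintext. Decryption is correct whenever $\iota(x^n)\le N(k^n)$.

*Security:* Fix a group $G$ and a ciphertext $c$. If $c\ge N_G$, no key in $G$ produces $c$. Otherwise, the keys in $G$ that map $x^n$ to $c$ form the single part $S_{G,s}$ with $s\equiv c-\iota(x^n)\pmod{N_G}$. By (5) and Proposition 2 a), the probability $\Pr\{K^n\in S_{G,s},\ \varphi(Z^n)=a\}$ does not depend on $s$. Summing over the groups gives (1), and hence (3).

*Reliability:* Let $\beta_n=1$ for the full class and $\beta_n=|\mathcal F_n|$ for a succinct class. Set
$$\gamma_n=\tfrac1n\log\big(c_0\,q\,\beta_n(n+1)^{qr+4q+2}\big).$$
We have
$$p_{\rm e}\le\Pr\{\iota(X^n)>\overline N\}+\Pr\{N(K^n)<\iota(X^n)\le\overline N\}.$$
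Since $\overline N\ge e^{nR}/q$, the first event and (6) force the type $Q$ of $X^n$ to satisfy $H(Q)\ge R-\gamma_n$. By Lemma 1, its probability is at most $(n+1)^qe^{-nE(R-\gamma_n|p_X)}$. For the second event,
$$\begin{aligned}
&\Pr\{N(K^n)<\iota(X^n)\le\overline N\mid X^n\in T_Q^n,\ K^n\in T_P^n\}\\
&\quad\overset{(a)}\le\min\big\{1,\ c_0n^2d_P(n+1)^qe^{nH(Q)}/|T_P^n|\big\}\\
&\quad\overset{(b)}\le c_0\beta_n(n+1)^{qr+2q+2}\,e^{-n[H(P)-\min\{\rho,\overline H_r(P)\}-H(Q)]^+}.
\end{aligned}$$
Step (a) uses Proposition 2 b) and (6), since the key is conditionally uniform on $T_P^n$ and independent of the plaintext. Step (b) uses Proposition 1 and Lemma 1 b). Averaging over $(Q,P)$ with Lemma 1 a) and c) bounds the second probability by $e^{n\gamma_n}e^{-n\Gamma(\rho|p_X,p_K)}$. This proves (4). ∎

### D. Proof of Theorem 2

*Part a):* For fixed $p_K$, the difference
$$\Pr\{\Phi^{(n)}(K^n,x^n)=c,\ Z^n\in B\}-\Pr\{\Phi^{(n)}(K^n,\tilde x^n)=c,\ Z^n\in B\}$$
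is a polynomial in the $q(r-1)$ free entries of $W$. Because ciphers are deterministic, there are only countably many choices of $(n,m,\Phi^{(n)},x^n,\tilde x^n,c,B)$. Let $\mathcal W_0$ be the union of the zero sets of those polynomials that are not identically zero. It is a null set. Any of these polynomials that vanishes at some $W\notin\mathcal W_0$ vanishes identically.

*Part b):* Let $g$ attain $\underline H_r(p_K)$, and put $Y=g(K)$. By part a), the ciphers remain perfectly secret for the channel $Z=Y$. The error probability does not depend on the channel. Set $\kappa=H(K)-\min\{\rho,H(Y)\}$ and fix $\gamma>0$ with $H(X)>\kappa+3\gamma$.

We first find $\ell$ and a function $f$ on $\mathcal X^\ell$ such that:

- $H(K^\ell|f(K^\ell))\le\ell(\kappa+\gamma)$;
- for large $n$, the pair $(C^m,A)$ is independent of $X^n$, where $A$ lists the values of $f$ on the first $\lfloor n/\ell\rfloor$ blocks of $K^n$.

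For the full class, take $\ell=1$ and $f=g$. Once $e^{nR_{\mathcal A}}\ge2$, the indicator of each single $z^n$ is an encoder, so (1) gives the independence.

For a succinct class, choose $\theta\in[0,1]$ with
$$\min\{R_{\mathcal A},H(Y)\}-\gamma/2\le\theta H(Y)<R_{\mathcal A}.$$
Let $h$ be a source encoder for the first $\lfloor\theta\ell\rfloor$ symbols of $Y^\ell$, with $\lfloor e^{\ell R_{\mathcal A}}\rfloor$ codewords and error tending to zero as $\ell\to\infty$. Fano's inequality gives $H(h(Y^\ell))\ge\ell\theta H(Y)-o(\ell)$. For a large fixed $\ell$, the function $f(K^\ell)=h(Y^\ell)$ therefore has the first property. It has the second because $\mathcal F_n$ eventually contains the block encoder defined by $h$.

Now let
$$\mathcal L(a)=\big\{k^n:\Pr\{K^n=k^n|A=a\}\ge e^{-n(\kappa+2\gamma)}\big\}.$$
This set has at most $e^{n(\kappa+2\gamma)}$ elements. The law of large numbers over the blocks gives $\Pr\{K^n\notin\mathcal L(A)\}\to0$. If $K^n\in\mathcal L(A)$ and decryption is correct, then $X^n$ lies in $\{\Psi^{(n)}(k^n,C^m):k^n\in\mathcal L(A)\}$. This random set is independent of $X^n$. Hence
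$$1-p_{\rm e}\le\Pr\{K^n\notin\mathcal L(A)\}+\Pr\{p_X^n(X^n)>e^{-n(\kappa+3\gamma)}\}+e^{-n\gamma}\to0.\qquad∎$$

## Appendix

### A. Proof of Proposition 1

The first bound counts the spanning functions. We prove the second.

Let $I$ be a set of $r+1$ positions. For a permutation $\tau$ of $I$, fixing all other positions, let $k^n\circ\tau$ have $j$th entry $k_{\tau(j)}$. We claim that every $u\in\mathcal V_P$ satisfies
$$\sum_\tau{\rm sgn}(\tau)\,u(k^n\circ\tau)=0.\tag{7}$$
Since $u_{B,J}=\sum_{z^n\in B}u_{\{z^n\},J}$, it suffices to treat $u=u_{\{z^n\},J}$. There are distinct $i,j\in I$ with $z_i=z_j$. Exchanging the key symbols at these positions preserves the joint type with $z^n$. The terms of (7) thus cancel in pairs.

Name the letters $1,\dots,q$ so that $P(1)\ge\dots\ge P(q)$. Call $k^n\in T_P^n$ *reduced* if it has no strictly increasing subsequence of length $r+1$.

Let $u\in\mathcal V_P$ be nonzero, and let $k^n$ be the lexicographically largest sequence with $u(k^n)\ne0$. Suppose $k^n$ were strictly increasing on a set $I$ of $r+1$ positions. Then each $k^n\circ\tau$ with $\tau\ne{\rm id}$ would be lexicographically larger, and (7) would give $u(k^n)=0$. So $k^n$ is reduced. Restriction to the reduced sequences is therefore injective on $\mathcal V_P$, and $d_P$ is at most their number.

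For a reduced $k^n$, let $y_j$ be the length of the longest strictly increasing subsequence ending at position $j$. Then $y_j\le\min\{r,k_j\}$. If $i<j$ and $y_i=y_j$, then $k_i\ge k_j$. Thus $k^n$ is nonincreasing on each level set of $y^n$, and is determined by $y^n$ and the joint type of $(k^n,y^n)$.

Since $y_j\le k_j$ for all $j$, the type $\lambda$ of $y^n$ satisfies
$$\sum_{a\le b}\lambda(a)\ge\sum_{a\le b}P(a)\quad\text{for all }b.$$
Hence $\lambda\succeq P$ and $H(\lambda)\le\overline H_r(P)$. There are at most $(n+1)^{qr}$ joint types, and each one that occurs allows at most $e^{n\overline H_r(P)}$ sequences $y^n$. ∎

### B. Proof of Proposition 2

A *sunflower with $N$ petals* is a family of $N$ distinct sets whose pairwise intersections all equal one set, the core. The following bound is due to Bell, Chueluecha and Warnke, building on [18], [19].

**Lemma 2 ([20, Theorem 1]).** *There is a constant $c_1\ge4$ such that, for all integers $N,t\ge2$, any family of at least $(c_1N\log t)^t$ distinct $t$-element sets contains a sunflower with $N$ petals.*

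Write $d=d_P$ and $b=r^n$. Choose a basis $u_1,\dots,u_d$ of $\mathcal V_P$ from among the spanning functions $u_{B,J}$. These take values in $\{0,\dots,b\}$. Set
$$t=\lceil2d\log(2d(b+1))\rceil\ge3,\qquad L=\lceil e\,c_1t\log t\rceil.$$
Since $d\le q^n$, we have $t=O(nd)$ and $\log t=O(n)$. Hence $L\le c_0n^2d$ for a constant $c_0(q,r)$. From $\log t\le t/(2d)+\log(2d)$ we also get
$$d\log(tb+1)\le d\log\big(t(b+1)\big)\le t/2+d\log\big(2d(b+1)\big)\le t.\tag{8}$$

Let $N\ge2$, and let $T\subseteq T_P^n$ satisfy $|T|\ge NL$. The number of $t$-element subsets $S\subseteq T$ is at least
$$(|T|/t)^t\ge e^t(c_1N\log t)^t.$$
By (8), the vector $(u_1(S),\dots,u_d(S))$ takes at most $(tb+1)^d\le e^t$ values. Some value is therefore shared by at least $(c_1N\log t)^t$ subsets. By Lemma 2, these include a sunflower with $N$ petals. Deleting its core leaves $N$ disjoint nonempty subsets of $T$ on which each $u\in\mathcal V_P$ has the same sum.

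Now start from $T=T_P^n$. While $N:=\min\{\overline N,\lfloor|T|/L\rfloor\}$ is at least $2$, take $N$ such subsets as the parts of a new group and remove them from $T$. Any keys left at the end form one group with a single part. Part a) holds by construction.

Part b) is trivial for $i=1$. For $2\le i\le\overline N$, a group with $N_G<i$ is formed only when $|T|<iL$. All such groups lie in the first remaining set $T$ with $|T|<iL$, so they contain fewer than $iL\le c_0n^2d_P\,i$ keys. ∎

### C. Proof of Corollary 2

For given $x^n,\tilde x^n$ and $c$, put
$$v(k^n)=\mathbf 1\{\Phi^{(n)}(k^n,x^n)=c\}-\mathbf 1\{\Phi^{(n)}(k^n,\tilde x^n)=c\}.$$
When $e^{nR_{\mathcal A}}\ge2$, perfect secrecy for the full class means that every such $v$ is orthogonal to every column $p_{KZ}^n(\cdot,z^n)$.

Choose $\nu$ columns spanning the column space of $p_{KZ}$, and normalize them to a joint distribution $\tilde p$ on $\mathcal X\times\{1,\dots,\nu\}$. Use the ciphers of Theorem 1 for $\nu$ outputs and the full class. Their vectors $v$ are orthogonal to the columns of $\tilde p^n$, which span those of $p_{KZ}^n$. These ciphers are thus perfectly secret for $p_{KZ}$. Their error probability depends only on $(p_X,p_K)$, so (2) and (4) give the lower bound. By Property 1 a), it is positive if $\nu<|{\rm supp}\,p_K|$.

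If $\nu=|{\rm supp}\,p_K|$, the nonzero rows of $p_{KZ}^n$ are linearly independent. For any perfectly secret cipher, every $v$ then vanishes on $({\rm supp}\,p_K)^n$. So $(K^n,C^m)$ is independent of $X^n$, and $p_{\rm e}\to1$ whenever $H(X)>0$. ∎

### D. Proof of Theorem 3

*Direct part:* We have $D(P\|p_K)=\log q-H(P)$ and $\overline H_r(P)\le\log r$. Since $a+[b]^+\ge[a+b]^+$ for $a\ge0$, it follows that $\Gamma(\infty|p_X,p_K)\ge E^*$. For $R\ge\log(q/r)$ we also have $E(R-\gamma_n|p_X)\ge E^*-\gamma_n$. Now apply (4).

*Converse part:* Let $e^{nR_{\mathcal A}}\ge2$, and define $v$ as in Appendix C. For each $z^n$, the sum $\sum_{k^n}v(k^n)p^n(k^n,z^n)$ is a homogeneous polynomial in the entries of $p$. It vanishes for all $p\in\mathcal P(\mathcal X\times\mathcal Z)$, so all its coefficients vanish. Therefore, for each $J$, $z^n$ and $c$,
$$\big|\{k^n:(k^n,z^n)\in T_J^n,\ \Phi^{(n)}(k^n,x^n)=c\}\big|\ \text{ does not depend on }x^n.\tag{9}$$

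Let $g:\mathcal X\to\mathcal Z$ have fibers of size $q/r$, and apply it to sequences letter by letter. For a type $P$, let $J$ be the joint type of $(k^n,g(k^n))$ for $k^n\in T_P^n$. By (9), given $K^n\in T_P^n$, the pair $(C^m,g(K^n))$ is independent of $X^n$. By Lemma 1 d), this pair leaves at most $e^{nH_P(K|g(K))}$ possible keys, and hence at most that many decoder outputs. For each type $Q$ supported in ${\rm supp}\,p_X$, Lemma 1 b) then gives
$$\Pr\{\text{correct}\mid X^n\in T_Q^n,\ K^n\in T_P^n\}\le(n+1)^qe^{-n[H(Q)-H_P(K|g(K))]}.\tag{10}$$

Take any distribution $Q$ supported in ${\rm supp}\,p_X$ with $H(Q)>0$, and any $\eta$ with $0\le\eta<\min\{H(Q),\log(q/r)\}$. Choose $P$ so that $g(K)$ is uniform and $H_P(K|g(K))=\eta$. Then $D(P\|p_K)=\log(q/r)-\eta$. Approximate $Q$ and $P$ by types without enlarging their supports. The right side of (10) tends to zero, so Lemma 1 c) yields
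$$\limsup_{n\to\infty}(-1/n)\log p_{\rm e}\le D(Q\|p_X)+\log(q/r)-\eta.$$
As $\eta$ increases to its upper limit, the right side tends to $D(Q\|p_X)+[\log(q/r)-H(Q)]^+$. Since $H(X)>0$, the permitted $Q$ are dense among the distributions supported in ${\rm supp}\,p_X$. The infimum over them is therefore $E^*$. ∎
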